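# Sharp Acceleration Requirements for Control Sharing with Monotone Pairwise Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed safety filters assume that the control barrier function (CBF) constraints of all agents can be met by one admissible input. We determine how much acceleration this control sharing property requires for $N$ double-integrator robots in dimension $d\ge2$. We consider all pairwise barriers that bound the closing speed of two robots by a continuous nondecreasing function of their distance. The barrier must permit a prescribed closing speed at distances of at least twice the safety distance. Without a speed limit, the least acceleration is of order $N^{1/3}$ if the prescribed speed is constant, and of order $N^{3/5}$ if it follows the square-root braking law. We obtain matching upper and lower bounds, with universal constants, for these two laws and the intermediate ones, and also under a speed limit. For each law, one explicit barrier is optimal up to constants for every team size. The upper bound rests on a dimension-free inequality for reversible Markov chains, and the lower bound on a flattening zigzag of robots. We also show that a fixed smooth, monotone dependence on the lateral speed does not remove the $N^{1/3}$ growth. Barriers that force distant robots to approach slowly do remove it.

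**Keywords:** Safe Control, Multi-Agent Systems, Control Barrier Functions, Control Sharing, Input Constraints

## 1 Introduction

Collision avoidance in a robot team is usually specified one pair at a time. Each pair is assigned a barrier function, and the resulting inequalities are collected in a quadratic program (QP). This gives a safety guarantee only if the QP remains feasible. With bounded actuators, feasibility for each pair does not imply feasibility for the team, since one robot may have to brake for several neighbours at once.

Wang, Papachristodoulou and Margellos [1] solve such QPs distributedly, assuming that the barriers have the control sharing property and that the centralized QP is strictly feasible. In their multi-robot study [1, Section 5.1], they point out the difficulty of braking for several robots simultaneously and leave it aside. This raises a design question: which pairwise barriers satisfy these assumptions, and at what cost in acceleration?

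We answer this question, up to universal constants, for barriers that bound the closing speed by a nondecreasing function of distance. Let $D$ be the safety distance and $W\ge V$ a speed limit, possibly infinite. Suppose the barrier must permit the closing speed $V(r/D)^\alpha$ at every distance $r\ge2D$, where $0\le\alpha\le1/2$. In dimension $d\ge2$, the least acceleration for which some such barrier has the control sharing property is of order

$$
\frac{V^2}{D}\,\min\Big\{N^{\frac{1+\alpha}{3-\alpha}},\ \frac WV\Big\}. \tag{1}
$$

### 1.1 Related Work

CBF-based QPs are developed in [2], and the control sharing property is introduced in [3]. The pairwise braking barrier for double integrators is due to [4, 5]. Distributed solution methods [1, 6, 7] start from a feasible centralized problem. Jankovic and Santillo [8] prove centralized feasibility for a second-order barrier when the inputs are unbounded.

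For bounded inputs, the closest result we know is that of Wu et al. [9, Appendix A.8]. If the braking barrier is designed for a fraction $\vartheta$ of the available acceleration, then a collinear chain of more than $1+1/\vartheta$ robots can satisfy all barriers while a collision is unavoidable. That barrier therefore needs an acceleration at least linear in $N$. This leaves open what a differently shaped barrier can achieve. Dual tests for feasibility at a given state appear in [10, 11]. Our problem is to bound the outcome of such a test over the whole barrier set.

Feasibility can also be secured by a backup manoeuvre, typically braking to rest [5, 12, 13]. The resulting certificates depend on absolute speeds. The term $W/V$ in (1) comes from a manoeuvre of this kind.

Our proofs borrow three ideas. Duality between expanding motions and stresses is standard in rigidity theory; see [14]. Averaging against the resolvent of a reversible Markov chain comes from Ball's work on Lipschitz extension [15]. The embedding in Lemma 2 is due to Schoenberg [16].

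### 1.2 Contributions

1. We give a sufficient condition for joint feasibility of all pairwise second-order constraints that depends on neither $N$ nor $d$ (Lemma 3). It yields control sharing with an acceleration independent of $N$ for saturated barriers, whose permitted closing speed decays with distance (Proposition 1).
2. We design a monotone barrier that attains (1), and its analogue for general closing-speed requirements (Theorem 1). The CBF inequalities hold strictly under a smooth feedback, as required in [1]. For the braking law the acceleration is $O(N^{3/5})$, compared with the linear requirement of the standard barrier.
3. We prove that for $d\ge2$ no monotone barrier does better by more than a constant factor, even if it is tuned to $N$ (Theorem 2). Without a speed limit, an $N^{1/3}$ lower bound also holds for every fixed smooth barrier that is monotone in distance and lateral speed and permits some approach at distance $2D$ (Theorem 3).

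### 1.3 Organization

Section 2 formulates the problem. Section 3 designs the barriers, and Section 4 establishes the lower bounds. Section 5 applies the results to the multi-robot problem of [1], and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Notation

The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. For vectors $a_1,\dots,a_N$, let $\Delta a_{ij}=a_i-a_j$. Pair indices are dropped when no confusion arises.

### 2.2 Pairwise Control Barrier Functions

Consider $N\ge2$ robots in $\mathbb R^d$ with dynamics

$$
\dot p_i=v_i,\qquad \dot v_i=u_i,\qquad |u_i|\le A .
$$

Let $r_{ij}=|\Delta p_{ij}|$. Safety means $r_{ij}\ge D$ for all $i\ne j$. With $h=r^2/2$ and $w=|\Delta v|^2-\dot r^2$, the squared lateral speed, we have

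$$
\dot h=\langle\Delta p,\Delta v\rangle,\qquad
\ddot h=\langle\Delta p,\Delta u\rangle+|\Delta v|^2,\qquad
\ddot r=\frac{\langle\Delta p,\Delta u\rangle+w}{r}. \tag{2}
$$

**Definition 1.** A *profile* is a continuous nondecreasing function $\varphi:[D,\infty)\to[0,\infty)$ with $\varphi(D)=0$. For $W\in(0,\infty]$, its barrier set is

$$
\mathcal B_N(\varphi,W)=\{(p,v):\ r_{ij}\ge D,\ \ \dot r_{ij}+\varphi(r_{ij})\ge0\ \ \forall i\ne j,\quad |v_i|\le W\ \ \forall i\}.
$$

We denote by $A_N(\varphi,W)$ the infimum of all $A$ such that, from every state of this set, some measurable input with $|u_i|\le A$ keeps the state in the set for all time.

The braking barrier of [4, 5] has the profile $\sqrt{4a_0(r-D)}$, where $a_0$ is the design deceleration of each robot. High-order CBFs [17] for $r-D$ also have this form, with $\varphi$ given by their first class-$\mathcal K$ function.

Our lower bounds concern $A_N$, so they apply to every controller. Our upper bounds give a stronger property. Put

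$$
\Phi(r)=r\varphi(r),\qquad b_{ij}=\dot h_{ij}+\Phi(r_{ij}),\qquad \sigma_i=W^2-|v_i|^2 .
$$

We will satisfy, for some $\gamma>0$,

$$
\dot b_{ij}+\gamma b_{ij}>0\quad\forall i\ne j,\qquad\quad \dot\sigma_i+\gamma\sigma_i>0\quad\forall i. \tag{3}
$$

The conditions on $\sigma_i$ are omitted if $W=\infty$. The inequalities (3) are affine in $u$. Their joint solvability is the strict form of the control sharing property.

**Lemma 1.** Let $\Phi\in C^1(0,\infty)$ with $\Phi(D)=0$, and let $\mathcal B=\{r_{ij}\ge D,\ b_{ij}\ge0,\ |v_i|\le W\}$. Suppose (3) has a solution with $|u_i|\le A$ at every state of $\mathcal B$. Then some smooth feedback with $|u_i|\le A$ satisfies (3) on a neighbourhood of $\mathcal B$ and renders $\mathcal B$ forward invariant.

*Proof.* An input that solves (3) at one state solves it at nearby states. The constraints on $u$ are convex, so a smooth partition of unity combines these inputs into a feedback. While the closed-loop state remains in the neighbourhood, (3) keeps $b_{ij}$ and $\sigma_i$ nonnegative. Then $\dot r\ge-\Phi(r)/r$, and the comparison lemma gives $r\ge D$. Since $\mathcal B$ is closed and the inputs are bounded, the solution exists for all time and stays in $\mathcal B$. ∎

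### 2.3 Closing-Speed Requirements

A small profile is easy to enforce but restricts motion. We therefore prescribe the closing speeds that the barrier has to permit.

**Assumption 1.** The *requirement* $\psi:(0,\infty)\to(0,\infty)$ is nondecreasing, and $\psi(r)/\sqrt r$ is nonincreasing. With $V=\psi(D)$, the speed limit satisfies $V\le W\le\infty$.

A profile *meets* $\psi$ if $\varphi(r)\ge\psi(r)$ for all $r\ge2D$. The extreme cases are a constant and the braking law $V\sqrt{r/D}$. Even two robots cannot support growth faster than a square root while braking along a line.

Unless physical units are displayed, we measure length in units of $D$ and time in units of $D/V$. Then $D=V=1$, and $1\le\psi(r)\le\sqrt r$ for $r\ge1$. The function $L^3/\psi(L)$ is continuous and strictly increasing, so we can define $L_N\ge1$ and $\Gamma_N$ by

$$
L_N^3=N^2\psi(L_N),\qquad \Gamma_N=\sqrt{L_N\,\psi(L_N)} . \tag{4}
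$$

Substituting (4) in $\psi(L_N)\le\sqrt{L_N}$ gives $\psi(L_N)\le N^{2/5}$. Hence

$$
N^{1/3}\le\Gamma_N\le N^{3/5},\qquad
\frac{\psi(L_N)}{L_N}=\frac{\Gamma_N}{N},\qquad
\frac{\psi(L_N)^2}{L_N}\le\frac{\Gamma_N}{N^{3/5}} . \tag{5}
$$

For $\psi(r)=r^\alpha$, we have $\Gamma_N=N^{(1+\alpha)/(3-\alpha)}$.

For $L\ge0$, define

$$
\Psi_L(r)=4\int_L^\infty\psi(\xi)\,\frac{r^2}{r^2+\xi^2}\,d\xi . \tag{6}
$$

**Lemma 2** (Schoenberg [16]). For any $p_1,\dots,p_N\in\mathbb R^d$ and $L\ge0$, there are vectors $z_1,\dots,z_N$ in a Euclidean space with $|\Delta z_{ij}|^2=\Psi_L(r_{ij})$.

*Proof.* The Gaussian kernel is positive definite, so $1-e^{-\zeta r_{ij}^2}$ is a matrix of squared Euclidean distances for each $\zeta>0$. Such matrices form a closed convex cone. The claim follows from

$$
\frac{r^2}{r^2+\xi^2}=\int_0^\infty(1-e^{-\zeta r^2})\,\xi^2e^{-\zeta\xi^2}d\zeta. \qquad ∎
$$

## 3 Safe Control Design

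### 3.1 Joint Feasibility

The term $|\Delta v|^2$ in (2) helps every pair. The next lemma shows that the team can exploit this term collectively, however the robots are arranged.

**Lemma 3.** Let $p_i,v_i\in\mathbb R^d$ for $i=1,\dots,N$. For each $k$ in a finite set, let $\kappa_k,t_k>0$ and $B_k\ge0$, and let $z^k_1,\dots,z^k_N$ be vectors in a Euclidean space such that

$$
\langle\Delta p_{ij},\Delta v_{ij}\rangle+|\Delta z^k_{ij}|^2\ge-B_k\qquad\forall i\ne j. \tag{7}
$$

Define

$$
M=\sup_{x>0}\frac1{\sqrt x}\sum_k\kappa_k\frac{t_kx}{1+t_kx},\qquad
A_0=\sum_k\frac{\kappa_kB_k}{2t_k}+\frac{M^2}4 .
$$

Then there are inputs with $|u_i|\le A_0$ such that

$$
\ddot h_{ij}+\sum_k\kappa_k\big(\dot h_{ij}+|\Delta z^k_{ij}|^2\big)\ge0\qquad\forall i\ne j. \tag{8}
$$

*Proof.* See Appendix.

We also use the repulsive field $q_i=\sum_{l\ne i}\Delta p_{il}/r_{il}$. Since $x\mapsto x/|x|$ is a monotone map, each $l\notin\{i,j\}$ contributes a nonnegative amount to $\langle\Delta p_{ij},\Delta q_{ij}\rangle$. Therefore

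$$
|q_i|\le N-1,\qquad \langle\Delta p_{ij},\Delta q_{ij}\rangle\ge2r_{ij}. \tag{9}
$$

Lemma 3 already gives a family of barriers that work for any team size.

**Proposition 1** (saturated barriers). Let $W=\infty$ and $\kappa,B>0$. Let $\Phi\in C^1(0,\infty)$ satisfy $\Phi(D)=0$, $0\le\Phi'(r)\le\kappa r$ and $\Phi\le B$. For every $N$, every $d$ and every $A>\sqrt{\kappa^3B/8}$, the conclusion of Lemma 1 holds with $\gamma=\kappa$.

*Proof.* On $\mathcal B$ we have $\dot h\ge-B$. Apply Lemma 3 with a single index, $z=0$ and $t=\sqrt{8B/\kappa}$. Then $M=\kappa\sqrt t/2$ and $A_0=\sqrt{\kappa^3B/8}$. The resulting input gives $\ddot h\ge-\kappa\dot h$, so

$$
\dot b=\ddot h+\frac{\Phi'}r\dot h\ge-\Big(\kappa-\frac{\Phi'}r\Big)(b-\Phi)\ge-\kappa b .
$$

Adding a small multiple of $q$ makes the inequality strict. ∎

Proposition 1 covers high-order CBFs for $r^2-D^2$ whose first class-$\mathcal K$ function is bounded and has a bounded continuous derivative. The permitted closing speed is then at most $B/r$, so such a barrier meets no requirement satisfying Assumption 1.

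### 3.2 An Optimal Monotone Barrier

To meet $\psi$, we take

$$
\varphi^\star(r)=\frac{\Psi_0(r)-\Psi_0(D)}{r}. \tag{10}
$$

This function does not depend on $N$, $d$ or $W$. For $\psi(r)=V(r/D)^\alpha$, it equals

$$
\varphi^\star(r)=\frac{2\pi V}{\cos(\pi\alpha/2)}\Big[\Big(\frac rD\Big)^{\alpha}-\frac Dr\Big].
$$

**Theorem 1.** Let Assumption 1 hold, and let $d\ge1$ and $N\ge2$. Then $\varphi^\star$ is a profile that meets $\psi$. There are universal constants $C$ and $\gamma_0$, and a smooth feedback with

$$
|u_i|\le C\,\frac{V^2}{D}\min\Big\{\Gamma_N,\frac WV\Big\},
$$

that satisfies (3) with $\gamma=\gamma_0V/D$ on $\mathcal B_N(\varphi^\star,W)$ and renders this set forward invariant.

*Proof.* See Appendix.

The proof balances two costs. Applying Lemma 3 at a length scale $L$ costs an acceleration of order $\sqrt{L\psi(L)}$. It leaves a deficit of order $\psi(L)/L$ on pairs in contact, which (9) removes at cost $N\psi(L)/L$. The two costs agree at $L=L_N$. Pairs farther apart than $L_N$ occupy up to $O(N\log N)$ dyadic scales. Lemma 3 treats these together, at a cost proportional to the square root of their number.

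## 4 Limits of Pairwise Barriers

### 4.1 Constructing the Chain

We place the robots along a zigzag in a plane. Choose integers $K,m,n\ge1$ and numbers $r_0\in(1,2]$, $s\in(0,1/4]$ and $\beta\in(0,\pi/4]$. A *link* is a pair of consecutive robots.

- A *block* is a straight sequence of $n$ *contact links* of length $1$, one *fast link* of length $r_0$, and $n$ further contact links. Its length is $\lambda=2n+r_0$.
- An *arm* is a straight sequence of $m$ blocks. Its length is $\ell=m\lambda$.
- The *chain* consists of $K$ arms, whose unit tangents alternate between $(\cos\beta,\sin\beta)$ and $(\cos\beta,-\sin\beta)$.

The chain has $Km(2n+1)+1$ robots. For robot $i$, let $x_i$ be its arc length along the chain, $y_i\in[0,\ell\sin\beta]$ its height, and $\tau_i$ the tangent of its arm. Let $\nu_i$ be the number of fast links before it. Assign the velocity

$$
v_i=g_i\tau_i-\frac{s}{\lambda\sin^2\beta}\,(0,y_i),\qquad g_i=s\Big(\frac{x_i}\lambda-\nu_i\Big). \tag{11}
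$$

We have $|g_i|\le s/2$. Moreover $g_i=0$ at the ends of each block, so (11) is well defined at the corners.

The fast links shorten every arm, while the arms rotate towards the horizontal. The horizontal extent of each arm is therefore stationary. Distant pairs close slowly, although the total length of the chain decreases rapidly.

**Lemma 4.** Let $\Omega=s\cot\beta/\lambda$.

1. Contact links have $\dot r=0$ and fast links have $\dot r=-s$. Every link has $w=\Omega^2r^2$. All speeds are at most $s/2+sm/\sin\beta$.
2. Suppose $m\le\psi(\ell)$. Every pair that is not a link satisfies either $r\ge2$ and $-\dot r\le\psi(r)$, or $r\ge1$ and $\dot r\ge0$. Any number of further robots can be added at rest so that this remains true.
3. Suppose a motion from this state has $|u_i|\le A$, keeps $r\ge1$ on the contact links, and satisfies $\dot r(t)\ge-s+gt+o(t)$ on the fast links as $t\downarrow0$. Then

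$$
Km\,(g-\lambda\Omega^2)\le2A\,(1+K\sin\beta). \tag{12}
$$

*Proof.* See Appendix.

### 4.2 The Lower Bound

**Theorem 2.** Let Assumption 1 hold, and let $d\ge2$ and $N\ge2$. There is a universal $c>0$ such that every profile $\varphi$ that meets $\psi$ satisfies

$$
A_N(\varphi,W)\ge c\,\frac{V^2}D\min\Big\{\Gamma_N,\frac WV\Big\}.
$$

*Proof.* See Appendix.

Theorems 1 and 2 together give our main result.

**Corollary 1.** Under Assumption 1, for all $d\ge2$ and $N\ge2$,

$$
\inf_{\varphi\text{ meets }\psi}A_N(\varphi,W)\ \asymp\ A_N(\varphi^\star,W)\ \asymp\ \frac{V^2}D\min\Big\{\Gamma_N,\frac WV\Big\}.
$$

In particular, if $W=\infty$, every profile with $\varphi(2D)>0$ needs an acceleration of order at least $N^{1/3}$.

For the last statement, take $\psi\equiv\varphi(2D)$. Proposition 1 shows that monotonicity of the profile cannot be omitted.

**Remark 1.** The restriction $d\ge2$ is also needed. On a line, order the robots so that $p_1<\dots<p_N$. Let $\varphi$ be a bounded $C^1$ profile with $\varphi'\le\kappa$, and set $u_i=-\kappa(v_i-\min_{l\ge i}v_l)$. On the barrier set, $|u_i|\le\kappa\sup\varphi$. The minimum is nondecreasing in $i$, so every pair has $\ddot r\ge-\kappa\dot r$. Hence

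$$
\frac{d}{dt}(\dot r+\varphi)\ge-(\kappa-\varphi')(\dot r+\varphi),
$$

and the acceleration $\kappa\sup\varphi$ suffices for every $N$.

### 4.3 Barriers That Use the Lateral Speed

A barrier may permit faster closing for robots that are passing each other. For a fixed smooth design, this does not remove the growth.

**Theorem 3.** Let $d\ge2$. Let $\varphi:[D,\infty)\times[0,\infty)\to[0,\infty)$ be continuous, nondecreasing in each argument, and $C^1$ on $(D,\infty)\times[0,\infty)$. Assume $\varphi(D,0)=0<\varphi(2D,0)$. Then there is $c_\varphi>0$ such that, for all sufficiently large $N$, keeping the set

$$
\{r_{ij}\ge D,\ \ \dot r_{ij}+\varphi(r_{ij},w_{ij})\ge0\ \ \forall i\ne j\}
$$

invariant requires $A\ge c_\varphi N^{1/3}$.

*Proof.* See Appendix.

The exponent is best possible in this class, by Theorem 1 with a constant requirement.

## 5 Application to Multi-Robot Position Swapping

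The study in [1] uses planar double integrators and the braking barrier of [5]. Its input sets are boxes, which changes our bounds by at most a factor $\sqrt2$. We take the robots to be identical.

For $r\ge2D$, the profile $\sqrt{4a_0(r-D)}$ lies between $\sqrt{2a_0r}$ and $\sqrt{4a_0r}$. Both bounds satisfy the monotonicity conditions of Assumption 1. Let $W\ge2\sqrt{a_0D}$. By Corollary 1, the best profile that is at least as permissive as the braking barrier beyond $2D$ needs

$$
A\asymp a_0\min\Big\{N^{3/5},\ \frac{W}{\sqrt{a_0D}}\Big\}.
$$

This order is attained by

$$
b_{ij}=\langle\Delta p_{ij},\Delta v_{ij}\rangle+4\pi\sqrt{2a_0}\,\big(r_{ij}^{3/2}-D^{3/2}\big).
$$

Given the acceleration of Theorem 1, these barriers, imposed on all pairs, satisfy the control sharing and strict feasibility assumptions of [1] throughout $\mathcal B_N$.

The formula identifies two regimes. If $N^{3/5}$ is large compared with $W/\sqrt{a_0D}$, simple velocity damping is optimal up to a constant. In the opposite regime, coordinated inputs need much less acceleration than damping does. Our constants are far from optimal, so these statements describe scaling and are not design values for a ten-robot team.

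## 6 Conclusion

We determined, up to universal constants, the acceleration needed for control sharing with monotone distance-based barriers in dimension at least two. Without a speed limit, it ranges from $N^{1/3}$ to $N^{3/5}$ according to the closing speeds that must be permitted, and an explicit barrier attains it. The feedback in Theorem 1 may use the whole team state; it serves to certify that the QP is feasible. Our lower bounds do not cover barriers that use absolute velocities, memory, a preferred passing side, or more than two robots. The optimal cost for those classes is not settled here.

## Appendix

### Proof of Lemma 3

The left side of (8) is affine in $u$. By the minimax theorem, it suffices to show that every nonnegative combination of these expressions is nonnegative for some admissible $u$.

Fix weights $c_{ij}=c_{ji}\ge0$ and define

$$
\mathcal E(a,a')=\sum_{i<j}c_{ij}\langle\Delta a_{ij},\Delta a'_{ij}\rangle,\qquad F_i=\sum_jc_{ij}\Delta p_{ij}.
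$$

Since $\mathcal E(p,u)=\sum_i\langle F_i,u_i\rangle$, we must prove

$$
A_0\sum_i|F_i|+\mathcal E(v,v)+\sum_k\kappa_k\big(\mathcal E(p,v)+\mathcal E(z^k,z^k)\big)\ge0. \tag{13}
$$

For $\eta>0$, put $\pi_i=|F_i|+\eta$ and $\Pi=\sum_i\pi_i$. Use the inner product $(a,a')=\sum_i\pi_i\langle a_i,a_i'\rangle$, with norm $\|\cdot\|$. The operator

$$
(\Lambda a)_i=\frac1{\pi_i}\sum_jc_{ij}(a_i-a_j)
$$

is self-adjoint and positive semidefinite, and $(a,\Lambda a')=\mathcal E(a,a')$. The choice of $\pi$ gives

$$
\|\Lambda p\|^2=\sum_i\frac{|F_i|^2}{\pi_i}\le\Pi. \tag{14}
$$

Let $G_t=(I+t\Lambda)^{-1}$. Its entries are nonnegative by the maximum principle. Its rows sum to one, and $\pi_i(G_t)_{ij}=\pi_j(G_t)_{ji}$. Consequently,

$$
\frac12\sum_{i,j}\pi_i(G_t)_{ij}\langle\Delta a_{ij},\Delta a'_{ij}\rangle=(a,(I-G_t)a').
$$

Inequality (7) holds trivially for $i=j$. Averaging it with these weights, at $t=t_k$, yields

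$$
(v,(I-G_{t_k})p)+(z^k,(I-G_{t_k})z^k)\ge-\frac{B_k\Pi}2 .
$$

We have $I-G_t=t\Lambda-t(I-G_t)\Lambda$. Use this identity in the first term, and its consequence $I-G_t\preceq t\Lambda$ in the second. This gives

$$
\mathcal E(p,v)+\mathcal E(z^k,z^k)\ge-\frac{B_k\Pi}{2t_k}+\big((I-G_{t_k})v,\Lambda p\big). \tag{15}
$$

Set $T=\sum_k\kappa_k(I-G_{t_k})$. On an eigenspace of $\Lambda$ with eigenvalue $x$, this operator is multiplication by $\sum_k\kappa_kt_kx/(1+t_kx)$, which lies in $[0,M\sqrt x]$. Thus $\|Tv\|^2\le M^2\mathcal E(v,v)$. By (14),

$$
(Tv,\Lambda p)\ge-M\sqrt{\mathcal E(v,v)\,\Pi}\ge-\mathcal E(v,v)-\frac{M^2}4\Pi .
$$

Multiply (15) by $\kappa_k$, sum over $k$, and let $\eta\to0$. This proves (13). ∎

### Proof of Theorem 1

Write $\Phi(r)=\Psi_0(r)-\Psi_0(1)$ and $\Gamma=\Gamma_N$.

*Step 1: estimates on the profile.* The function

$$
\frac{\Psi_0(r)}r=4\int_0^\infty\frac{\psi(rx)}{1+x^2}\,dx
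$$

is nondecreasing. Hence $\varphi^\star$ is a profile. Next,

$$
\Phi(r)=4\int_0^\infty\psi(\xi)\chi_\xi(r)\,d\xi,\qquad
\chi_\xi(r)=\frac{\xi^2(r^2-1)}{(r^2+\xi^2)(1+\xi^2)} .
$$

For $\xi\ge r\ge2$, we have $\chi_\xi(r)\ge\frac38\,r^2/(r^2+\xi^2)$. Integrating over $\xi\ge r$ gives $\Phi(r)\ge\frac{3\pi}8r\psi(r)$. So $\varphi^\star$ meets $\psi$.

Assumption 1 implies $\int_L^\infty\psi(\xi)\xi^{-2}d\xi\le2\psi(L)/L$. It follows that

$$
\Psi_0(r)-\Psi_L(r)\le4L\psi(L),\qquad \Psi_L(1)\le\frac{8\psi(L)}L . \tag{16}
$$

Splitting the next integral at $\xi=r$ gives, for $r\ge1$,

$$
0\le\frac{\Phi'(r)}r=8\int_0^\infty\frac{\psi(\xi)\,\xi^2}{(r^2+\xi^2)^2}\,d\xi\le\frac{20\,\psi(r)}r\le20. \tag{17}
$$

Define

$$
H_L(r)=4\int_0^L\psi(\xi)\chi_\xi(r)\,d\xi=\Phi(r)-\Psi_L(r)+\Psi_L(1),
$$

which is nonnegative for $r\ge1$. We claim that

$$
H_L(r)\ge\Phi(r)/24\qquad\text{if } r\ge1\text{ and }L\ge\max\{r,2\}. \tag{18}
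$$

Since $\chi_\xi\le(r^2-1)/\xi^2$, we have $\Phi-H_L\le8(r^2-1)\psi(L)/L$. On $[L/2,L]$, we have $\chi_\xi\ge(r^2-1)/(4L^2)$ and $\psi(\xi)\ge\psi(L)/\sqrt2$. Therefore $H_L\ge(r^2-1)\psi(L)/(2\sqrt2L)$. Thus $\Phi-H_L\le16\sqrt2\,H_L$, which proves (18).

*Step 2: choice of scales.* Fix a state in $\mathcal B_N(\varphi^\star,W)$. Set $\delta=\psi(L_N)^2/L_N\le1$, so that $\psi(r)\le\sqrt{\delta r}$ for $r\ge L_N$. Put $R_k=2^{k+1}L_N$ for $k\ge0$. Let $J$ be the set of $k\ge1$ for which some $r_{ij}$ lies in $(R_{k-1},R_k]$.

Take a minimum spanning tree of the positions. If $\omega$ is the length of the longest edge on the tree path from $i$ to $j$, then $\omega\le r_{ij}\le(N-1)\omega$. There are $N-1$ edges, so

$$
|J|\le(N-1)(2+\log_2N).
$$

Let $\theta=\sqrt{1+|J|}$. We apply Lemma 3 on the index set $\{0\}\cup J$, with

$$
\kappa_0=480,\quad t_0=\Gamma,\qquad
\kappa_k=480\sqrt{2\delta/R_k},\quad t_k=\theta R_k\quad(k\in J).
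$$

Choose $z^k$ by Lemma 2 so that $|\Delta z^k|^2=\Psi_{R_k}(r)$, and set $B_k=4R_k\psi(R_k)$. Condition (7) follows from $b\ge0$, $\Phi\le\Psi_0$ and (16).

The sum $\kappa=\sum_k\kappa_k$ is bounded by a universal constant. Also,

$$
\sum_k\frac{\kappa_kB_k}{t_k}\lesssim\Gamma+\frac{|J|\delta}\theta\le\Gamma+\delta\theta .
$$

The $k$th term in the definition of $M$ is at most

$$
\kappa_k\sqrt{t_k}\,\min\{(t_kx)^{1/2},(t_kx)^{-1/2}\}.
$$

For $k\in J$, the prefactor equals $480\sqrt{2\delta\theta}$. The numbers $t_kx$ belong to a geometric progression of ratio $2$, so the minima sum to at most $7$. Hence $M\lesssim\sqrt\Gamma+\sqrt{\delta\theta}$.

By (5), $\delta\theta\lesssim\Gamma N^{-3/5}\sqrt{N\log N}\lesssim\Gamma$. Lemma 3 therefore provides an input $u^0$ that satisfies (8) and $|u_i^0|\lesssim\Gamma$.

*Step 3: the barrier inequalities.* Let $u'=u^0+(5\kappa\Gamma/N)\,q$. By (9), $|u_i'|\le C_1\Gamma$ for a universal $C_1>0$. By (5) and (16), $\Psi_{R_k}(1)\le8\Gamma/N$ for every $k$. Under $u'$, inequalities (8) and (9) then give, for every pair,

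$$
\ddot h\ \ge\ -\kappa b+\sum_k\kappa_k\big(H_{R_k}(r)-\Psi_{R_k}(1)\big)+\frac{10\kappa\Gamma}{N}\,r\ >\ -\kappa b+\sum_k\kappa_kH_{R_k}(r).
$$

If $r\le R_0$, take $k=0$. Otherwise, take the $k\in J$ with $R_{k-1}<r\le R_k$. In either case $\kappa_k\ge480\,\psi(r)/r$. By (17) and (18), this one term of the sum is at least $\Phi\Phi'/r$, and the other terms are nonnegative. Therefore

$$
\dot b=\ddot h+\frac{\Phi'}r(b-\Phi)>-\kappa b .
$$

If $W=\infty$, Lemma 1 completes the proof.

*Step 4: a finite speed limit.* We use $u=u'-\varepsilon v$, where $|u'_i|\le A_1$ and $\varepsilon W\ge2A_1$. Then

$$
\dot\sigma_i\ge-2A_1W+2\varepsilon(W^2-\sigma_i)>-2\varepsilon\sigma_i .
$$

If $W\ge\Gamma$, take $u'$ from Step 3, $A_1=C_1\Gamma$ and $\varepsilon=2A_1/W\le2C_1$. The damping adds $-\varepsilon\dot h\ge-\varepsilon b$ to $\dot b$. Thus $\dot b>-(\kappa+\varepsilon)b$ and $|u_i|\le3C_1\Gamma$.

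If $W<\Gamma$, take $u'=q/N$, $A_1=1$ and $\varepsilon=20$. Then $|u_i|\le21W$, and (9) and (17) give

$$
\dot b>-\Big(20-\frac{\Phi'}r\Big)(b-\Phi)\ge-20b .
$$

In both cases, (3) holds with a universal $\gamma$, and Lemma 1 applies. ∎

### Proof of Lemma 4

*Part 1.* Consider two robots on the same arm, with arc-length difference $\Delta x>0$. By (11), the component of their relative velocity along the arm is

$$
s\Big(\frac{\Delta x}\lambda-\Delta\nu\Big)-\frac{s\,\Delta x}\lambda=-s\,\Delta\nu .
$$

The perpendicular component has magnitude $\Omega\,\Delta x$. The speed bound follows from $|g_i|\le s/2$ and $y_i\le m\lambda\sin\beta$.

*Part 2.* Every pair in the chain satisfies $|\Delta y|\le\min\{r,\ell\}\sin\beta$. Hence

$$
-\dot r\le s+\frac{s\,(\Delta y)^2}{\lambda r\sin^2\beta}\le s+sm\min\{r/\ell,1\}.
$$

Assumption 1 and $m\le\psi(\ell)$ give $m\min\{r/\ell,1\}\le\psi(r)$. For $r\ge2$, we conclude that $-\dot r\le2s\psi(r)\le\psi(r)$.

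Robots three or more links apart have horizontal distance at least $3\cos\beta>2$. Robots two links apart on one arm have distance at least $2$. The only remaining pairs are the two neighbours of a corner. They have equal heights, $r=2\cos\beta\ge1$, and $\dot r=2s\cos\beta/\lambda>0$.

Place the additional robots at rest on the horizontal axis, at spacing $2$ and far from the chain. Horizontal speeds in the chain are at most $s/2$. The new pairs therefore have closing speeds below $1$ once the added robots are far enough away.

*Part 3.* Let $S(t)$ be the sum of the lengths of all links. There are $Km$ fast links, so the hypotheses imply

$$
S(t)-S(0)-t\dot S(0)\ge\tfrac12Kmg\,t^2+o(t^2).
$$

Now sum the last identity in (2) over the links. At $t=0$, the coefficient of $u_i$ vanishes for a robot in the interior of an arm. It has norm $2\sin\beta$ at a corner and norm $1$ at either end of the chain. The terms $w/r$ sum to $K\ell\Omega^2$. These quantities are continuous in time, so for almost every small $t$,

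$$
\ddot S(t)\le2A(1+K\sin\beta)+Km\lambda\Omega^2+o(1).
$$

Integrating twice and comparing the two bounds proves (12). ∎

### Proof of Theorem 2

Let $A$ be an acceleration for which $\mathcal B_N(\varphi,W)$ can be kept invariant.

*Step 1: a link that must brake.* Since $\varphi(1)=0$ and $\varphi(2)\ge1$, there are $1<a<a'<2$ with $\varphi(a)=1/8$ and $\varphi(a')=1/4$. Let $r_0$ maximize $\varphi(r)-r/8$ on $[a,a']$. The value at $a'$ exceeds the value at $a$, so $r_0>a$. With $s=\varphi(r_0)\in[1/8,1/4]$, we obtain

$$
\varphi(r)\le s-(r_0-r)/8\qquad(a\le r\le r_0).
$$

A pair that starts with $r=r_0$ and $\dot r=-s$, and respects the barrier, must therefore satisfy

$$
\dot r(t)\ge-s+\frac s8\,t+o(t). \tag{19}
$$

Apply this to two robots approaching head-on at speed $s/2$ each, with all other robots at rest and far apart. It gives $2A\ge s/8$, so $A\ge1/128$.

*Step 2: the chain.* Suppose integers $K\ge2$ and $m\ge1$ satisfy

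$$
m\le\psi(mK^2),\qquad 3mK^3\le N,\qquad mK\le W. \tag{20}
$$

Build the chain with $n=K^2$ and $\sin\beta=2/\sqrt\lambda$. Since $\lambda>9$, we have $\beta<\pi/4$. The chain has at most $3mK^3$ robots, and $\ell\ge mK^2$. Since $\lambda\le4K^2$, its speeds are at most $1/8+mK/4\le W$. By parts 1 and 2 of Lemma 4, it extends to a state in $\mathcal B_N(\varphi,W)$.

By (19), part 3 applies with $g=s/8$. Moreover,

$$
\lambda\Omega^2\le s^2/4\le s/16,\qquad K\sin\beta\le\sqrt2 .
$$

Thus (12) gives $Kms/16\le5A$, and hence

$$
A\ge Km/640. \tag{21}
$$

*Step 3: choice of $K$ and $m$.* Let $\Theta=\min\{\Gamma_N,W\}$. If $\Theta\le64$, Step 1 proves the theorem. Otherwise, choose $L\in[1,L_N]$ with $L\psi(L)=\Theta^2$, and put

$$
k=\sqrt{L/\psi(L)},\qquad K=\lfloor k/2\rfloor,\qquad m=\lceil\psi(L)/64\rceil .
$$

Since $\psi(L)\le\sqrt L$, we have $k\ge L^{1/4}\ge\Theta^{1/3}>4$. So $K\ge2$ and $k/4\le K\le k/2$. Also $\psi(L)/64\le m\le\psi(L)$. Using $k\psi(L)=\Theta$ and (4), we obtain

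$$
\frac\Theta{256}\le mK\le\frac\Theta2,\qquad
3mK^3\le\sqrt{\frac{L^3}{\psi(L)}}\le N,\qquad
\frac L{1024}\le mK^2\le L .
$$

The first condition in (20) is immediate if $m=1$. If $m>1$, then Assumption 1 gives

$$
m\le\frac{\psi(L)}{32}\le\psi(L)\sqrt{\frac{mK^2}L}\le\psi(mK^2).
$$

So (20) holds, and (21) yields $A\ge\Theta/(256\cdot640)$. ∎

### Proof of Theorem 3

Choose units with $D=1$ and $\varphi(2,0)=1$, and take $\psi\equiv1$. By the mean value theorem, there is $r_0\in(1,2)$ with

$$
s_0=\varphi(r_0,0)\in(0,1/4),\qquad k_0=\partial_r\varphi(r_0,0)>0 .
$$

Let $K=\lfloor(N/3)^{1/3}\rfloor$, $m=1$ and $n=K^2$. Define $\Omega>0$, $w_0$, $s$ and $\beta$ by

$$
\Omega^2=\frac{s_0k_0}{2\lambda},\qquad w_0=\Omega^2r_0^2,\qquad s=\varphi(r_0,w_0),\qquad \cot\beta=\frac{\lambda\Omega}s .
$$

As $N\to\infty$, we have $s\to s_0$, $\Omega=O(1/K)$ and $\sin\beta=O(1/K)$. Here and below, the implied constants depend only on $\varphi$. For large $N$, Lemma 4 applies. Since $\varphi\ge0$ everywhere and $\varphi(r,w)\ge1$ for $r\ge2$, the chain extends to a state in the barrier set.

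Let $v^\perp$ be the lateral part of $\Delta v$. By (2),

$$
\dot w=2\langle v^\perp,\Delta u\rangle-2\dot r\,w/r .
$$

On a fast link, therefore,

$$
|w(t)-w_0|\le\big(4A\sqrt{w_0}+2sw_0/r_0\big)\,t+o(t).
$$

Expanding the constraint $\dot r\ge-\varphi(r,w)$ at $(r_0,w_0)$ gives $\dot r(t)\ge-s+gt+o(t)$, where

$$
g=s\,\partial_r\varphi(r_0,w_0)-O\big((1+A)/K\big).
$$

The first term tends to $s_0k_0$. Substituting in (12), with $\lambda\Omega^2=s_0k_0/2$, yields

$$
K\big(s_0k_0/2-o(1)\big)\le O(1+A).
$$

Hence $A\ge c_\varphi N^{1/3}$ for all sufficiently large $N$. ∎
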